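# Optimal bounds for the linear limit of kernel density principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel density principal component analysis replaces the principal planes of a sample by ridges of a Gaussian kernel density estimate. Pulkkinen showed that ridges of the log-density approach these planes on fixed compact sets as the bandwidth $h$ grows, but gave no rate. We replace this limit by optimal inequalities that involve neither the dimension nor the sample size. Let the sample have mean $\mu$, diameter $D$ and covariance eigenvalues $\lambda_i$. For every $h>0$, every point $x$ of the $r$-dimensional ridge lies within
$$\frac{D(\|x-\mu\|+D/2)^2}{h^2\log(\lambda_r/\lambda_{r+1})}$$
of the principal plane, and the leading constant cannot be lowered. Above an explicit bandwidth, the ridge is an analytic graph over a prescribed ball in the plane. Convergence holds on balls of radius $o(h)$ and can fail on balls of radius $h$. We also find the exact worst-case bandwidth above which the regularity assumption of the method holds. Finally, we determine the limit for the density without the logarithm, which contains additional pieces bounded by hyperboloids.

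**Keywords** Principal component analysis · Kernel density · Ridge · Bandwidth · Relative perturbation theory

## 1 Introduction

Multivariate observations often concentrate near a set of low dimension. When this set is flat, it can be recovered by *principal component analysis* (PCA). For curved sets, Ozertem and Erdogmus (2011) proposed using *ridges* of the density, and Genovese et al. (2014) studied the statistical properties of this approach. Pulkkinen (2016) developed it into *kernel density principal component analysis* (KDPCA), in which coordinates are measured along the ridges of a logarithmic Gaussian kernel density estimate.

Two results of Pulkkinen (2016) describe the role of the *bandwidth* $h$. His Theorem 3.3 states that, on a fixed compact set, the ridge converges to the PCA plane as $h\to\infty$. His Theorem 3.2 states that the regularity assumption of KDPCA holds for all large $h$. However, both are proved by compactness arguments. They do not tell how large $h$ must be, how far the ridge is from the plane, or which features of the data control these quantities.

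The contribution of this paper is to answer these questions with optimal bounds. The main result, Theorem 3.1, bounds the distance from the ridge to the plane at every point and every bandwidth. The spectral quantity that matters is the *ratio* of two consecutive covariance eigenvalues. We then show that the ridge is a graph with small slope, compute its leading deviation from the plane, and determine the optimal bandwidth threshold for regularity.

The logarithm needs some care. Pulkkinen states his limit theorem for the density itself, proves it for the log-density, and identifies the two ridge sets. These sets are in general different (Zhai et al. 2023). We compute the limit for the density itself and find that the theorem, as printed, fails on large compact sets.

The paper is structured as follows. Section 2 gives a stability lemma for the linear PCA. The main results are in Sect. 3, and the density without the logarithm is treated in Sect. 4. Section 5 contains the examples that prove optimality and a comparison with earlier work. Section 6 concludes. The longer proofs are collected in the Appendix.

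## 2 The linear PCA under reweighting

Let $y_1,\dots,y_n\in\mathbb R^d$ be a sample with diameter $D$, where repeated points are allowed. We denote its empirical measure by $\nu$, and the mean and covariance of $\nu$ by $\mu$ and $\Sigma$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $v_1,\dots,v_d$. Matrix norms are operator norms, and inequalities between symmetric matrices refer to their quadratic forms.

**Assumption 2.1** We have $1\le r<d$ and $\lambda_r>\lambda_{r+1}>0$.

Under this assumption we put
$$\gamma=\log(\lambda_r/\lambda_{r+1}),\qquad V=\operatorname{span}(v_1,\dots,v_r),\qquad S=\mu+V .$$
We call $S$ the *PCA plane*. The orthogonal projections onto $V$, $V^\perp$ and $S$ are denoted by $P$, $Q$ and $\Pi$, respectively. For $0\le\eta<\gamma$, define $\theta\in[0,\pi/4)$ and $\varepsilon(x;\eta)$ by
$$\sin2\theta=\frac{\sinh(\eta/2)}{\sinh(\gamma/2)},\qquad \varepsilon(x;\eta)=\|x-\mu\|\sin\theta+\sqrt{\lambda_{r+1}}\,\sinh(\eta/2).\tag{1}$$

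Every probability measure on the sample has variance at most $D^2/4$ in each direction. This gives the simpler estimates
$$\sin\theta\le\frac{\eta}{\sqrt2\,\gamma},\qquad \varepsilon(x;\eta)\le\frac{\eta L(x)}{\sqrt2\,\gamma},\qquad\text{where } L(x)=\|x-\mu\|+\frac D2.\tag{2}$$
Indeed, $\sqrt2\sin\theta\le\sin2\theta\le\eta/\gamma$, the last step by convexity of $\sinh$. Moreover,
$$\sqrt{\lambda_{r+1}}\sinh(\eta/2)=\sqrt{\lambda_{r+1}}\sinh(\gamma/2)\sin2\theta\le\tfrac12\sqrt{\lambda_r}\sin2\theta\le\tfrac D4\sin2\theta .$$

The following lemma, proved in the Appendix, shows how far the PCA plane can move when the measure is changed. Here the notation up to (1) is used for a general measure $\nu$, and primes refer to $\nu'$.

**Lemma 2.1** *Let $\nu$ and $\nu'$ be probability measures on $\mathbb R^d$ with finite second moments. Let $\nu$ satisfy Assumption 2.1 and let $0\le\eta<\gamma$. Suppose that for some $a>0$,*
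$$a\int f^2d\nu\le\int f^2d\nu'\le ae^\eta\int f^2d\nu\quad\text{for all affine }f:\mathbb R^d\to\mathbb R.\tag{3}$$
*Then $0<\lambda'_{r+1}\le e^\eta\lambda_{r+1}$ and $\lambda'_r/\lambda'_{r+1}\ge e^{\gamma-\eta}$. Furthermore,*
$$\|P'-P\|\le\sin\theta\qquad\text{and}\qquad\|\Pi'(z)-\Pi(z)\|\le\varepsilon(z;\eta)\quad\text{for all }z\in\mathbb R^d .$$

In particular, (3) holds when $\nu'$ is obtained from $\nu$ by weights whose largest and smallest values have ratio at most $e^\eta$.

## 3 Ridges of the logarithmic kernel density

In this section we apply Lemma 2.1 to Gaussian weights. This gives first the location of the ridge, then its shape, and finally a rule for the bandwidth.

### 3.1 Density estimate and ridge definition

The Gaussian kernel density estimate with bandwidth $h>0$ is
$$\hat p_h(x)=\frac1{n(2\pi h^2)^{d/2}}\sum_{i=1}^n\exp\Big(-\frac{\|x-y_i\|^2}{2h^2}\Big).$$

**Definition 3.1** Let $f$ be a $C^2$ function whose Hessian at $x$ has eigenvalues $\sigma_1(x)\ge\dots\ge\sigma_d(x)$. The *ridge* $\mathcal R^r_f$ consists of the points $x$ such that $\sigma_{r+1}(x)<0$, $\sigma_r(x)>\sigma_{r+1}(x)$, and $\nabla f(x)$ lies in the span of the first $r$ Hessian eigenvectors. We write $\mathcal R_h=\mathcal R^r_{\log\hat p_h}$.

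Let $\nu_x$ be the probability measure that gives $y_i$ a mass proportional to $\exp(-\|x-y_i\|^2/(2h^2))$. The objects of Sect. 2 for this measure are denoted by $\mu(x)$, $\Sigma(x)$, $\lambda_i(x)$, $V(x)$, $P(x)$ and $\Pi_x$. As in Pulkkinen (2016, Theorem 3.1), differentiation gives
$$h^2\nabla\log\hat p_h(x)=\mu(x)-x,\qquad h^4\nabla^2\log\hat p_h(x)+h^2I=\Sigma(x).\tag{4}$$
Hence $x\in\mathcal R_h$ if and only if
$$\lambda_r(x)>\lambda_{r+1}(x),\qquad\lambda_{r+1}(x)<h^2,\qquad\Pi_x(x)=x.\tag{5}$$

The weights are controlled by the spread of the squared distances,
$$\Delta(x)=\max_i\|x-y_i\|^2-\min_i\|x-y_i\|^2\le2DL(x).\tag{6}$$
The inequality follows by expanding the squares about $\mu$ and using $\|y_i-\mu\|\le D$ and $\|y_i-y_j\|\le D$. If $\Delta(x)\le2h^2\eta$, then (3) holds with $\nu'=\nu_x$.

**Remark 3.1** Pulkkinen (2016) additionally requires $\sigma_1(x)>\dots>\sigma_r(x)$ at a ridge point, and assumes $\lambda_1>\dots>\lambda_{r+1}>0$. Under that assumption, Lemma 2.1 shows that the two definitions of $\mathcal R_h$ agree wherever $\Delta(x)<2h^2\min_{i\le r}\log(\lambda_i/\lambda_{i+1})$. For large $h$, this includes any ball about $\mu$ of radius $o(h^2)$.

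### 3.2 Distance between the ridge and the PCA plane

We can now state the main result.

**Theorem 3.1** *Let Assumption 2.1 hold, let $h>0$ and let $0\le\eta<\gamma$.*

*(a) Every $x\in\mathcal R_h$ satisfies*
$$\operatorname{dist}(x,S)\le\frac{D\,(\|x-\mu\|+D/2)^2}{\gamma h^2}.\tag{7}$$

*(b) If $x\in\mathcal R_h$ and $\Delta(x)\le2h^2\eta$, then $\operatorname{dist}(x,S)\le\varepsilon(x;\eta)$.*

*(c) Let $u\in S$, and let $B$ be the closed ball with centre $u$ and radius $\varepsilon(u;\eta)$. If $\Delta\le2h^2\eta$ on $B$ and $h^2>e^\eta\lambda_{r+1}$, then $B$ contains a point of $\mathcal R_h$.*

*The bounds in (a) and (b) are optimal: neither the right-hand side of (7) nor either term of $\varepsilon$ can be multiplied by a constant smaller than one.*

*Proof* In case (b), condition (5) and Lemma 2.1 give
$$\operatorname{dist}(x,S)=\|\Pi_x(x)-\Pi(x)\|\le\varepsilon(x;\eta).$$

For (a), put $\eta_x=DL(x)/h^2$. If $\eta_x<\gamma$, then (7) follows from (6), (b) and (2). Otherwise the right-hand side of (7) is at least $L(x)$, which exceeds $\operatorname{dist}(x,S)$.

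In case (c), Lemma 2.1 shows that the two inequalities in (5) hold throughout $B$. Thus $x\mapsto\Pi_x(u)$ is continuous on $B$. Since $\Pi(u)=u$, the lemma also shows that this map sends $B$ into itself. By Brouwer's theorem there is $x\in B$ with $\Pi_x(u)=x$. Then $\Pi_x(x)=x$, so $x\in\mathcal R_h$.

Optimality is proved in Sect. 5.1. □

**Remark 3.2** Convergence on compact sets extends to every distribution $\nu$ with finite second moments that satisfies Assumption 2.1, with $\hat p_h$ replaced by the Gaussian convolution of $\nu$. Indeed, for $\|x\|\le\rho$ the Gaussian weight lies between $w_h(y)=\exp(-(\rho+\|y\|)^2/(2h^2))$ and $1$. By dominated convergence, the quadratic form $\int(1-w_h)f^2d\nu$ tends to zero on the finite-dimensional subspace of affine functions in $L^2(\nu)$. Hence (3) holds for $\nu_x$ with $\eta\to0$ as $h\to\infty$, uniformly for $\|x\|\le\rho$. The proofs of (b) and (c) use $\Delta$ only through (3).

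**Remark 3.3** For $r=0$ the ridge consists of the nondegenerate modes. When $h>D/2$, there is exactly one by (4). It satisfies $x=\mu(x)$, so it lies in the convex hull of the sample and $\Delta(x)\le D^2$. Inequality (12) of the Appendix, with $f(y)=(x-\mu)^T(y-x)$ and $g=1$, then gives $\|x-\mu\|\le\sqrt{\lambda_1}\sinh(D^2/(4h^2))$.

### 3.3 Shape of the ridge and exact rate

A set close to a plane could still have folds or several sheets. The next theorem, proved in the Appendix, excludes this.

**Theorem 3.2** *Let Assumption 2.1 hold, let $\rho>0$ and put $\ell=\rho+D/2$. Suppose that $h^2\ge8D\ell/\gamma$. Then the part of $\mathcal R_h$ in the cylinder*
$$\mathcal C=\{x:\|P(x-\mu)\|\le\rho,\ \|Q(x-\mu)\|\le\ell\}$$
*is the graph $\{\mu+u+\psi_h(u):u\in V,\ \|u\|\le\rho\}$ of a real-analytic function with values in $V^\perp$. This function and its Lipschitz constant satisfy*
$$\|\psi_h(u)\|\le\frac{3D\ell^2}{\gamma h^2},\qquad\operatorname{Lip}(\psi_h)\le\frac{7D\ell}{\gamma h^2}.$$

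Write $\operatorname{dist}(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$, with value zero for empty $A$. Theorems 3.1(a) and 3.2 give the following quantitative form of the limit theorem of Pulkkinen (2016).

**Corollary 3.1** *Under the assumptions of Theorem 3.2, every subset $U$ of the closed ball with centre $\mu$ and radius $\rho$ satisfies*
$$\operatorname{dist}(\mathcal R_h\cap U,S)\le\frac{D\ell^2}{\gamma h^2},\qquad\operatorname{dist}(S\cap U,\mathcal R_h)\le\frac{3D\ell^2}{\gamma h^2}.$$
*In particular, both distances tend to zero as $h\to\infty$ whenever $\rho=o(h)$.*

The cylinders are nested, so $\psi_h(u)$ does not depend on $\rho$. Its leading term is a quadratic polynomial determined by the third and fourth moments of the sample. Let $\mathbb E$ denote the sample average over the centred observations $z=y-\mu$, and put $z_i=v_i^Tz$.

**Theorem 3.3** *Fix a sample satisfying Assumption 2.1. For $u=\sum_{i\le r}u_iv_i$, put $\ell=\|u\|+D/2$. As $\ell/h^2\to0$, we have $\psi_h(u)=h^{-2}q(u)+O(\ell^3h^{-4})$, where*
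$$q(u)=\sum_{j>r}\mathbb E\Big[\Big(u^Tz-\frac{\|z\|^2}2\Big)z_j\Big(1+\sum_{i\le r}\frac{u_iz_i}{\lambda_i-\lambda_j}\Big)\Big]v_j.\tag{8}$$

The proof is given in the Appendix. Suppose that $\mathbb E[z_i^2z_j]\ne0$ for some $i\le r<j$. Then $q\not\equiv0$, so the error on a fixed ball has exact order $h^{-2}$. Moreover,
$$v_j^T\psi_h(hv_i)\to\frac{\mathbb E[z_i^2z_j]}{\lambda_i-\lambda_j}\ne0\qquad(h\to\infty).$$
Thus $o(h)$ cannot be replaced by $O(h)$ in Corollary 3.1.

### 3.4 Choice of the bandwidth

To obtain $m$ coordinates, KDPCA assumes that the set
$$U_Y=\{x:\hat p_h(x)\ge\min_i\hat p_h(y_i)\}$$
is compact and connected, and that the Hessian eigenvalues of $\log\hat p_h$ satisfy $0>\sigma_1>\dots>\sigma_{m+1}$ on $U_Y$. We call such a bandwidth *admissible*. Pulkkinen (2016, Theorem 3.2) proved that all large bandwidths are admissible. The best threshold in terms of the diameter and the smallest eigenvalue ratio is as follows.

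**Theorem 3.4** *Let $1\le m<d$ and $D_0,\gamma_0>0$, and define*
$$h_*=D_0\max\Big\{\frac12,\sqrt{\frac3{2\gamma_0}}\Big\}.$$
*Consider the samples with $D\le D_0$, $\lambda_{m+1}>0$ and $\lambda_i/\lambda_{i+1}\ge e^{\gamma_0}$ for $i\le m$. Every $h>h_*$ is admissible for all of them. Every $h<h_*$ is inadmissible for at least one of them.*

*Proof* Let $h>h_*$. Since $\lambda_1(x)\le D^2/4<h^2$, Eq. (4) shows that the Hessian of $\log\hat p_h$ is negative definite everywhere. As $\hat p_h$ vanishes at infinity, $U_Y$ is compact and convex.

Take $x\in U_Y$ and put $b=\min_i\|x-y_i\|$. Then
$$e^{-b^2/(2h^2)}\ge(2\pi h^2)^{d/2}\hat p_h(x)\ge(2\pi h^2)^{d/2}\min_i\hat p_h(y_i)\ge e^{-D^2/(2h^2)} .$$
Thus $b\le D$, and $\Delta(x)\le(b+D)^2-b^2\le3D^2<2h^2\gamma_0$. Lemma 2.1, applied with $r=1,\dots,m$, shows that the first $m+1$ eigenvalues are distinct.

The examples for $h<h_*$ are given in Sect. 5.2. □

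## 4 Extension to the density without the logarithm

We now turn to $\mathcal R^r_{\hat p_h}$. Assume that $\lambda_1>\dots>\lambda_d>0$ and $1\le r<d$, and use the coordinates $t_i=v_i^T(x-\mu)$. For $j>r$, let $Z_j$ be the set of points such that $t_i=0$ for $i\notin\{1,\dots,r-1,j\}$ and
$$\frac{t_j^2}{\lambda_r-\lambda_j}-\sum_{i<r}\frac{t_i^2}{\lambda_i-\lambda_r}\ge1.\tag{9}$$

**Theorem 4.1** *Under these assumptions, let $Z=S\cup Z_{r+1}\cup\dots\cup Z_d$. For every compact set $U$, as $h\to\infty$,*
$$\operatorname{dist}(\mathcal R^r_{\hat p_h}\cap U,Z)\to0\qquad\text{and}\qquad\operatorname{dist}(Z\cap U,\mathcal R^r_{\hat p_h})\to0 .$$
*The same holds for the stricter ridge definition in Remark 3.1.*

*Proof* We work in a fixed ball containing a neighbourhood of $U$. On this ball, $\mu(x)\to\mu$ and $\Sigma(x)\to\Sigma$ uniformly. For large $h$ the eigenvalues $\lambda_i(x)$ are therefore simple, and they have continuous unit eigenvectors $v_i(x)$ that converge uniformly to $v_i$. Put $w=x-\mu(x)$. By (4), $\nabla\hat p_h(x)$ is a negative multiple of $w$, and
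$$h^4\,\nabla^2\hat p_h(x)/\hat p_h(x)+h^2I=\Sigma(x)+ww^T=:N .$$

As $N$ stays bounded, the Hessian is negative definite for large $h$. Hence $x$ is a ridge point exactly when $w$ lies in an $r$-dimensional $N$-invariant subspace $F$ such that the spectrum of $N$ on $F$ is strictly above its spectrum on $F^\perp$. A subspace containing $w$ is invariant under $N$ if and only if it is invariant under $\Sigma(x)$. Thus $F=\operatorname{span}\{v_i(x):i\in\mathcal I\}$ for some index set $\mathcal I$, and $N=\Sigma(x)$ on $F^\perp$.

If $\mathcal I=\{1,\dots,r\}$, the spectral condition always holds. Otherwise, let $k\le r$ be the least index outside $\mathcal I$, and let $G$ be the restriction of $\Sigma(x)-\lambda_k(x)I$ to $F$. The condition says that $G+ww^T$ is positive definite. Now $G$ has $r-k+1$ negative eigenvalues, and a term of rank one can remove at most one. Hence $k=r$ and $\mathcal I=\{1,\dots,r-1,j\}$ with $j>r$.

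In this case $G+ww^T$ has at least $r-1$ positive eigenvalues. It is therefore positive definite exactly when its determinant $(1+w^TG^{-1}w)\det G$ is positive. Since $\det G<0$, this is the strict form of (9), with $\lambda_i(x)$ and $v_i(x)^Tw$ in place of $\lambda_i$ and $t_i$. Passing to a subsequence with fixed $\mathcal I$, we see that every limit of ridge points belongs to $Z$. Compactness of $U$ gives the first claim.

Conversely, take a point of $S$, or a point of $Z_j$ at which (9) is strict. Let $\mathcal I$ be the corresponding index set, and assume that the coordinates $t_i$, $i\in\mathcal I$, are nonzero. Such points are dense in $Z$. The continuous map
$$x\mapsto\mu(x)+\sum_{i\in\mathcal I}t_iv_i(x)$$
converges uniformly to the chosen point. By Brouwer's theorem, it has a fixed point in any prescribed small ball about that point once $h$ is large. The above criterion shows that this fixed point is a ridge point.

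On $F$, the matrix $N$ is here a diagonal matrix with distinct entries plus $ww^T$, where $w$ has no zero coordinate. Its eigenvalues are thus simple, so the stricter definition is also met. Covering $Z\cap U$ by finitely many small balls gives the second claim. □

For the four points $(\pm2,\pm1)$ and $r=1$, the limit consists of the horizontal axis and the two rays $\{(0,t):|t|\ge\sqrt3\}$. So the first inequality in Pulkkinen (2016, Theorem 3.3) is false for $\mathcal R^r_{\hat p_h}$, and that theorem should be read with $\log\hat p_h$. His algorithm uses the logarithm and is not affected.

## 5 Extremal examples

This section proves the optimality claims in Theorems 3.1 and 3.4 and relates the results to earlier work. Unless stated otherwise, $d=2$ and $r=1$.

### 5.1 Optimality of the distance bounds

**Example 5.1 (the global bound)** For odd $n$, take one point at $(a,0)$ and $(n-1)/2$ points at each of $(0,\pm\beta)$, where $a,\beta>0$. At $x=(t,0)$ we have
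$$\mu(x)=(\omega a,0),\qquad\Sigma(x)=(1-\omega)\operatorname{diag}(\omega a^2,\beta^2),\tag{10}$$
where
$$\omega=\frac{e^\zeta}{n-1+e^\zeta},\qquad\zeta=\frac{2ta-a^2+\beta^2}{2h^2},\qquad\Delta(x)=2h^2|\zeta| .$$
The same formulae with $\omega=1/n$ give $\mu$ and $\Sigma$.

Given $\gamma>0$, let $\beta^2=e^\gamma a^2/n$, so that $S$ is vertical. Fix $\eta>\gamma$ and choose $t$ such that $\zeta=\eta$. Since $n\omega\to e^\eta$, the line $V(x)$ is horizontal for large $n$. For $h>\beta$ it follows that $x\in\mathcal R_h$ and $\operatorname{dist}(x,S)=\|x-\mu\|$.

As $h\to\infty$ we have $t\sim\eta h^2/a$, and the left side of (7) divided by the right side tends to $\gamma a/(\eta D)$. Letting $n\to\infty$, so that $D\to a$, and then $\eta\downarrow\gamma$ brings this ratio to one. Thus (7) is optimal for every $\gamma$. The example also shows that the threshold $\eta=\gamma$ in part (b) is exact: immediately above it, a ridge point can lie arbitrarily far from $\mu$ in a direction perpendicular to $S$.

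**Example 5.2 (the first term of $\varepsilon$)** Let $0<\beta<1$ and $e^\eta=l/k$, with integers $l>k>0$. Take $k$ points at $(1,\beta)$, $l$ points at $(-1,\beta)$ and the remaining $n-k-l>0$ points at the origin. Consider $x=(h^2\eta/2,t)$ with $0\le t\le\beta$.

For large $h$, the distance from $x$ to the origin lies between its other two distances to the sample, so $\Delta(x)=2h^2\eta$. The measure $\nu_x$ gives the same mass $p=p(t)$ to $(1,\beta)$ and $(-1,\beta)$. Hence
$$\mu(x)=(0,2p\beta),\qquad\Sigma(x)=2p\operatorname{diag}\big(1,(1-2p)\beta^2\big).$$
The intermediate value theorem gives $t$ with $t=2p(t)\beta$, and then $x\in\mathcal R_h$. As $h\to\infty$, the ratio $\operatorname{dist}(x,S)/\|x-\mu\|$ tends to $\sin\varphi_n$, where $\varphi_n$ is the angle between $S$ and the horizontal axis. The second term of $\varepsilon$ stays bounded, while $\|x-\mu\|\to\infty$.

Put $\tau=\tanh(\eta/2)$ and $c=\cosh(\eta/2)$. As $n\to\infty$,
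$$\frac{n}{k+l}\,\Sigma\to\begin{pmatrix}1&-\tau\beta\\-\tau\beta&\beta^2\end{pmatrix}.$$
The limit has determinant $\beta^2/c^2$. Its logarithmic eigenvalue ratio $\gamma$ satisfies $\cosh(\gamma/2)=c(1+\beta^2)/(2\beta)$, and its eigenvalues differ by $(2\beta/c)\sinh(\gamma/2)$. Its leading eigenvector makes an angle $\varphi<\pi/4$ with the horizontal axis, where
$$\sin2\varphi=\frac{2\tau\beta}{(2\beta/c)\sinh(\gamma/2)}=\frac{\sinh(\eta/2)}{\sinh(\gamma/2)} .$$
Thus $\varphi_n\to\theta$. As $\beta$ varies, $\gamma$ takes every value above $\eta$, and the permitted values of $\eta$ are dense. The bound in (b) is therefore approached for every pair $0<\eta<\gamma$.

**Example 5.3 (the second term of $\varepsilon$)** Take the four points $(\pm a,1)$ and $(\pm b,-1)$, where $0<a<b$ and $(a^2+b^2)/2=e^\gamma$. Then $\mu=0$ and $\Sigma=\operatorname{diag}(e^\gamma,1)$. At $x=(0,t)$ with $t\ge0$, put $\eta=\Delta(x)/(2h^2)=(b^2-a^2+4t)/(2h^2)$. The matrix $\Sigma(x)$ is diagonal, and $\mu(x)=(0,\tanh(\eta/2))$.

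The equation $t=\tanh(\eta/2)$ has a solution in $(0,1)$, which gives a ridge point for large $h$. As $h\to\infty$, both $\eta$ and $\theta$ tend to zero. The first term of $\varepsilon$ is then $o(t)$, and the second is asymptotic to $t=\operatorname{dist}(x,S)$.

### 5.2 Optimality of the bandwidth threshold

Suppose first that $h<D_0/2$. Choose $a$ with $h<a<D_0/2$ and take the sample
$$\{\pm a\}\times\{\pm\delta\}\times\dots\times\{\pm\delta^{d-1}\}.$$
For small $\delta>0$ it belongs to the class in Theorem 3.4. If $U_Y$ is connected, it contains a point $x$ with first coordinate zero. There the first diagonal entry of $\Sigma(x)$ is $a^2>h^2$, so $\sigma_1(x)>0$. Hence $h$ is inadmissible.

Suppose next that $h^2<3D_0^2/(2\gamma_0)$. Choose $0<a<D_0$ with $\gamma_0h^2<3a^2/2$, and use the sample of Example 5.1 with $\beta^2=e^{-\gamma_0}a^2/n$. Then $\lambda_1/\lambda_2=e^{\gamma_0}$, and $D<D_0$ for large $n$. As $n\to\infty$, the ratio of the diagonal entries in (10) tends to
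$$\exp\big(\gamma_0+(2ta-a^2)/(2h^2)\big).$$
This function increases strictly through the value one at $t_0=a/2-\gamma_0h^2/a\in(-a,a)$. Hence $\Sigma(x)$ has a double eigenvalue at points $x=(t_n,0)$ with $t_n\to t_0$. Moreover, $2\pi h^2\hat p_h(x)\to e^{-\|x\|^2/(2h^2)}$ uniformly, so $\hat p_h(t_n,0)>\hat p_h(a,0)$ for large $n$. The double eigenvalue thus occurs in $U_Y$, and $h$ is inadmissible.

For $d>2$, take the product of this sample with $\{\pm\delta\}\times\dots\times\{\pm\delta^{d-2}\}$. The density factorizes. For small $\delta$, the sample is in the required class and $(t_n,0,\dots,0)$ remains in $U_Y$. The double eigenvalue at that point remains the largest one. This completes the proof of Theorem 3.4.

### 5.3 Comparison to other results

The closest results are the two qualitative theorems of Pulkkinen (2016), and we are not aware of an earlier quantitative version of either. Genovese et al. (2014) prove general stability estimates for ridges, with unspecified constants. The other related work is as follows.

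- Qiao and Yao (2026) study the opposite regime, in which the bandwidth and the noise tend to zero. They show that the log-density ridge is a graph over the data manifold. Our proof of Theorem 3.2 shares with theirs the standard use of a contraction on each normal fibre.
- Alvarez (2026) analyses the large-bandwidth limit of Gaussian kernel PCA. That method diagonalizes a Gram matrix and does not involve ridges.
- Zhai et al. (2023) prove the inclusion $\mathcal R^r_{\log p}\subseteq\mathcal R^r_p$ by a rank-one argument, and they exhibit additional rays for a planar Gaussian function. Theorem 4.1 uses the same rank-one structure to find the full limit for kernel estimates, for all $r$ and $d$.
- The angle estimate in Lemma 2.1 is a variant of the relative double-angle theorems of Li (2000); see also Grubišić et al. (2013). Its proof uses the reflection argument of Davis and Kahan (1970) and a continuity argument as in Seelmann (2014). The further step needed here is the sharp bound for the translation of the affine plane.
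- Log-concavity of a Gaussian convolution whose bandwidth exceeds the radius of the support is well known (e.g. Bardet et al. 2018). The new part of Theorem 3.4 is the optimal threshold for the separation of eigenvalues.

## 6 Conclusions and discussion

The distance between a KDPCA ridge and the PCA plane was bounded at every bandwidth in terms of the diameter and one eigenvalue ratio. The constants in Theorem 3.1(a) and (b) and the threshold in Theorem 3.4 are optimal, as are the rate $h^{-2}$ and the range $o(h)$. No optimality is claimed for the numerical constants in Theorem 3.2.

The bounds describe the worst case, so a particular sample may admit a much smaller bandwidth. We have considered only isotropic Gaussian kernels. The case $\lambda_r=\lambda_{r+1}$, in which the PCA plane is not unique, has not been treated.

## Appendix

Here we prove Lemma 2.1 and Theorems 3.2 and 3.3. After a translation, we may assume throughout that $\mu=0$.

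*Proof (Lemma 2.1)* Write $s=\sinh(\eta/2)$, $c=\cosh(\eta/2)$ and $\tau=s/c$.

*Step 1: reductions.* Taking $f=1$ in (3) gives $a\le1$. Minimizing over the constant term of $f$ gives
$$a\Sigma\le\Sigma'\le ae^\eta\Sigma.\tag{11}$$
By the min-max principle, $a\lambda_i\le\lambda_i'\le ae^\eta\lambda_i$. This proves the claims about eigenvalues.

For the remaining claims we may assume that $\Sigma$ is positive definite. Indeed, convolving $\nu$ and $\nu'$ with centred Gaussians of covariance $\delta I$ and $a\delta I$ preserves (3), the means and the eigenspaces. The bounds are continuous as $\delta\downarrow0$.

We use Wielandt's inequality (Horn and Johnson 2013) in the following form. If positive semidefinite bilinear forms satisfy $aM\le M'\le ae^\eta M$, then
$$M'(f,g)=0\quad\Longrightarrow\quad M(f,g)^2\le\tau^2M(f,f)M(g,g).\tag{12}$$
It holds because $M-2M'/(a(1+e^\eta))$ lies between $-\tau M$ and $\tau M$.

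We also use the path $\Sigma_t=(1-t)a\Sigma+t\Sigma'$, $0\le t\le1$. Each $\Sigma_t$ satisfies (11) in place of $\Sigma'$, so its leading $r$-dimensional eigenspace varies continuously from $V$ to $V'$. Inequalities (13) and (14) below are derived from (11) alone, and therefore hold along the whole path.

*Step 2: the angle.* The reflection $J=2P'-I$ commutes with $\Sigma'$. Hence
$$J\Sigma J\le a^{-1}J\Sigma'J=a^{-1}\Sigma'\le e^\eta\Sigma .$$
Thus $X=\Sigma^{1/2}J\Sigma^{-1/2}$ has norm at most $e^{\eta/2}$. Since $X=X^{-1}$, its singular values lie in $[e^{-\eta/2},e^{\eta/2}]$. The singular value decomposition now gives
$$\|X-X^T\|=\|X-(X^{-1})^T\|\le2s .$$
With $W=PJQ=2PP'Q$, we have
$$P(X-X^T)Q=\Sigma^{1/2}W\Sigma^{-1/2}-\Sigma^{-1/2}W\Sigma^{1/2}.$$
Because $W=PWQ$, the first term has norm at least $e^{\gamma/2}\|W\|$, and the second has norm at most $e^{-\gamma/2}\|W\|$. Consequently, $\|W\|\le s/\sinh(\gamma/2)$.

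Let $\varphi$ be the largest principal angle between $V$ and $V'$. Then $\|P'-P\|=\sin\varphi$, and $\cos^2\varphi$ is an eigenvalue of $PP'P$. Since $WW^T=4(PP'P-(PP'P)^2)$, we obtain
$$\sin2\varphi\le\|W\|\le\sin2\theta<1.\tag{13}$$
Along the path, $\varphi$ starts at zero and never equals $\pi/4$. Therefore $\varphi\le\theta$.

*Step 3: a block inequality.* Relative to $V'\oplus V'^\perp$, write
$$\Sigma=\begin{pmatrix}A&B^T\\B&C\end{pmatrix},$$
and let $\alpha$ be the smallest eigenvalue of $A$. Inequality (12), applied to $\Sigma$ and $\Sigma'$, gives $B^TC^{-1}B\le\tau^2A$. The upper left block of $\Sigma^{-1}$ therefore satisfies
$$(A-B^TC^{-1}B)^{-1}\le c^2A^{-1}.$$
As $\Sigma$ has no eigenvalue in $(\lambda_{r+1},\lambda_r)$, we also have
$$\Sigma+\lambda_r\lambda_{r+1}\Sigma^{-1}\ge(\lambda_r+\lambda_{r+1})I .$$
Evaluating this at a unit eigenvector of $A$ belonging to $\alpha$ yields
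$$\alpha+c^2\lambda_r\lambda_{r+1}/\alpha\ge\lambda_r+\lambda_{r+1}.\tag{14}$$
The value $\alpha=(\lambda_r+\lambda_{r+1})/2$ would give $c\ge\cosh(\gamma/2)$, which is false. Along the path, $\alpha$ is continuous and starts at $\lambda_r$. Writing $\lambda=\lambda_{r+1}$, we conclude that
$$\alpha>\tfrac12(1+e^\gamma)\lambda\ge\tfrac12(1+\cosh\eta)\lambda=c^2\lambda .$$
It follows that $A-\lambda I$ is positive definite and that $s^2(A-\lambda I)^{-1}\le c^2A^{-1}$.

The matrix $\Sigma-\lambda I$ has exactly $r$ positive eigenvalues, and so does its block $A-\lambda I$. By Sylvester's law of inertia, the Schur complement $C-\lambda I-B(A-\lambda I)^{-1}B^T$ is negative semidefinite. Hence
$$s^2C-c^2BA^{-1}B^T\le s^2\lambda I.\tag{15}$$

*Step 4: the translation.* Write $Q'\mu'=bw$, where $b\ge0$ and $w\in V'^\perp$ is a unit vector. Suppose that $b>0$, and define
$$f(y)=w^Ty-b,\qquad g(y)=(A^{-1}B^Tw)^Ty-b,\qquad\xi=w^TBA^{-1}B^Tw .$$
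The function $f$ has mean zero under $\nu'$. The gradients of $f$ and $g$ lie in $V'^\perp$ and $V'$, respectively. Thus $\int fg\,d\nu'=0$. On the other hand,
$$\int fg\,d\nu=\int g^2d\nu=\xi+b^2,\qquad\int f^2d\nu=w^TCw+b^2 .$$
By (3) and (12), $\xi+b^2\le\tau^2(w^TCw+b^2)$. Multiplying by $c^2$ and using (15), we get
$$b^2\le s^2w^TCw-c^2\xi\le s^2\lambda_{r+1}.$$
The final bound is trivial when $b=0$. Since $\Pi'(z)-\Pi(z)=(P'-P)z+Q'\mu'$, the lemma follows. □

*Proof (Theorem 3.2)* Put $\eta=2D\ell/h^2$ and $t=\eta/\gamma\le1/4$. On $\mathcal C$ we have $L(x)\le2\ell$, so $\Delta(x)\le2h^2\eta$ by (6). Lemma 2.1 gives
$$\log\frac{\lambda_r(x)}{\lambda_{r+1}(x)}\ge\frac{3\gamma}4,\qquad0<\lambda_{r+1}(x)\le e^{-3\gamma/4}\frac{D^2}4<\frac{4D^2}\gamma\le h^2 .$$
Thus $x\in\mathcal C$ is a ridge point exactly when $\Pi_x(x)=x$.

The vector $x-\Pi_x(x)$ lies in $V(x)^\perp$. The projection $Q$ is injective on that subspace, because $\|P(x)-P\|<1$. Hence the ridge equation is equivalent to
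$$Qx=\Psi(x),\qquad\text{where }\Psi(x)=Q\,\Pi_x(x).$$
As $Q\Pi(x)=0$, Lemma 2.1 and (2) give
$$\|\Psi(x)\|\le\sqrt2\,t\ell<\ell\qquad(x\in\mathcal C).\tag{16}$$

Next, let $x,x'\in\mathcal C$ be close to each other. The density of $\nu_{x'}$ with respect to $\nu_x$ is proportional to $\exp((x'-x)^Ty/h^2)$. This pair therefore satisfies (3) with $\eta'=D\|x'-x\|/h^2$ in place of $\eta$. We apply Lemma 2.1 and (2) with $\nu_x$ as the base measure. Since $\|x-\mu(x)\|+D/2\le L(x)+D\le4\ell$, this yields
$$\|\Pi_{x'}(x)-\Pi_x(x)\|\le\frac{4\ell\,\eta'}{\sqrt2\,(3\gamma/4)}=\frac{8t}{3\sqrt2}\|x'-x\| .$$
We also have
$$\|Q(\Pi_{x'}(x')-\Pi_{x'}(x))\|=\|Q(P(x')-P)(x'-x)\|\le\frac t{\sqrt2}\|x'-x\| .$$
As $\mathcal C$ is convex, $\Psi$ is Lipschitz on $\mathcal C$ with constant $k=11t/(3\sqrt2)<0.65$.

For $u\in V$ with $\|u\|\le\rho$, the map $z\mapsto\Psi(u+z)$ is thus a contraction of the closed ball of radius $\ell$ in $V^\perp$ into itself. Its unique fixed point defines $\psi_h(u)$, and (16) gives $\|\psi_h(u)\|\le2\sqrt2D\ell^2/(\gamma h^2)$. From
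$$\|\psi_h(u)-\psi_h(u')\|^2\le k^2\big(\|u-u'\|^2+\|\psi_h(u)-\psi_h(u')\|^2\big)$$
we obtain $\operatorname{Lip}(\psi_h)\le k/\sqrt{1-k^2}\le3.5\,t=7D\ell/(\gamma h^2)$.

Finally, $\Psi$ is real-analytic near $\mathcal C$, because $P(x)$ is the spectral projection of an analytic symmetric matrix onto a separated group of eigenvalues. Since $k<1$, the analytic implicit function theorem shows that $\psi_h$ is real-analytic. □

*Proof (Theorem 3.3)* Put $x=u+\psi_h(u)$ and $\delta=\ell/h^2$. Theorem 3.2 gives $\psi_h(u)=O(\ell^2/h^2)$. The measure $\nu_x$ has weights proportional to $e^{\omega(z)}$, where, on the sample,
$$\omega(z)=\frac{x^Tz-\|z\|^2/2}{h^2}=\frac{u^Tz-\|z\|^2/2}{h^2}+O(\delta^2)=O(\delta).$$
Expanding the exponential and using $\mathbb Ez=0$ and $Q\Sigma P=0$, we find that $\Sigma(x)=\Sigma+O(\delta)$ and
$$\mu(x)=\mathbb E[\omega z]+O(\delta^2),\qquad Q\Sigma(x)P=Q\,\mathbb E[\omega zz^T]P+O(\delta^2).$$

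By Lemma 2.1, $V(x)$ is the graph of a linear map $K:V\to V^\perp$ with $K=O(\delta)$. Invariance of this graph means that
$$Q\Sigma(x)(v+Kv)=KP\Sigma(x)(v+Kv)\qquad(v\in V).$$
Hence $K\Sigma-\Sigma K=Q\Sigma(x)P+O(\delta^2)$ on $V$. That is,
$$v_j^TKv_i=\frac{\mathbb E[\omega z_iz_j]}{\lambda_i-\lambda_j}+O(\delta^2)\qquad(i\le r<j).$$
The ridge equation $x-\mu(x)\in V(x)$ reads $\psi_h(u)=Q\mu(x)+K(u-P\mu(x))$. Substitution gives (8), with an error of order $\delta^2(1+\|u\|)=O(\ell^3h^{-4})$. □
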